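\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Vpar}{V_{\mathrm{par}}}
\newcommand{\Vsing}{V_{\mathrm{sing}}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vup}{\overline{V}}

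\title{Parlay Wagering on Arbitrary Menus and the Correlation Gap\\
\large A Random-Index Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent multi-outcome events at fixed odds with overround, and a bookmaker whose menu allows only certain sets of events to share a ticket. We give an explicit eventwise strategy for every such menu. Each event receives a random index, whose distribution function at $t\ge0$ is the one-event Kelly cash level when all prices are multiplied by $e^t$. A Kelly bettor stakes on each admissible set of events the probability that it has the largest total index. We prove that the resulting growth rate is at least the expected largest total. The theorem extends to every constant relative risk aversion, and to bonuses or surcharges that depend on the set of events. On the full multiplicative menu it returns the optimal outer product.

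We then determine the worst-case cost to a Kelly bettor of every multiplicatively priced menu that contains the singles and is closed under deleting legs. Given the one-event Kelly exposures, the infimum of the ratio of restricted to unrestricted growth is exactly the correlation gap of the menu at those exposures. For example, if the isolated cash levels are $c_j$, singles retain at least the fraction $(1-\prod_jc_j)/\sum_j(1-c_j)$ of the full parlay growth rate, and this is sharp. The number of events and the sizes of the edges are unrestricted.
\end{abstract}

\section{Introduction}

Simultaneous Kelly betting \cite{Kelly} on independent events is completely understood when every parlay is offered at multiplicative odds. Grant, Johnstone, and Kwon \cite{GJK} showed that the bettor then does exactly as well as by betting in sequence. Long \cite{LongParlay}, building on the implicit-cash formula of \cite{LongSingle}, identified the optimal book as the outer product of the one-event strategies.

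That book uses tickets of every length, so it is unavailable once the bookmaker caps the number of legs or refuses certain combinations. Most work on restricted menus concerns singles. Thorp \cite{Thorp} gives an exact formula for two even-money bets, Whitrow \cite{Whitrow} develops numerical methods, and Long \cite{LongUtility} finds the optimal support. Tepelyan and Lam \cite{TL} compute large binary instances and bound their values by solving subproblems. In \cite{LongParlay} the loss from forbidding parlays is shown to be of at most fourth order when the edges tend to zero and the number of events is fixed. These results leave two questions. What takes the place of the outer product on a general menu? And how much can a restriction cost outside the perturbative regime?

Our first result is a construction that works for any family $\cF$ of admissible sets of events. Let $c_j(t)$ be the Kelly cash level for event $j$ when its prices are multiplied by $e^t$. Draw independent indices $\xi_j$ with $\PP(\xi_j\le t)=c_j(t)$, and stake on each $S\in\cF$ the probability that it maximizes the total index. With an explicit rule for selecting outcomes, the terminal wealth $W$ satisfies
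\begin{equation}
  \E[\log W]\ \ge\ \E\Bigl[\max_{S\in\cF}\sum_{j\in S}\xi_j\Bigr].
  \label{eq:intro}
\end{equation}
Theorem~\ref{thm:main} proves this, together with its analogue for every constant relative risk aversion (CRRA) and for bonuses depending on $S$. On the full multiplicative menu the book is the outer product and \eqref{eq:intro} is an equality.

Our second result concerns multiplicatively priced menus that contain the singles and are closed under deleting legs. For each such menu and each vector of one-event exposures, Theorem~\ref{thm:gap} identifies the worst-case fraction of the full Kelly growth rate that survives. It is the correlation gap of stochastic optimization \cite{ADSY,CVZ,Yan}. As an illustration, suppose the isolated Kelly stakes total at most one bankroll. Then caps of one, two, and three legs retain at least $63\%$, $89\%$, and $97\%$ of the growth. The correlation gap also measures the quality of our book, which earns at least $1-1/e$ of the optimal Kelly growth on any matroid menu (Theorem~\ref{thm:approx}).

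Several ideas come from other subjects. Representing one investor by a population with linear preferences goes back to Eisenberg and Gale \cite{EG}; Sandomirskiy and Ushchev \cite{SU} treat two substitutable goods and the link with random utility. Defining a distribution by maximizing a randomly perturbed objective is the perturb-and-MAP method \cite{PY,HJ}. Yan \cite{Yan} and Chawla, Christou, and Dang \cite{CCD} reduce posted pricing and costly search to the correlation gap, the latter through surrogate values similar in spirit to our indices. Their reductions require the selected set to be built by a greedy-type procedure. The new step here is a one-event inequality, Proposition~\ref{prop:replace}, that can be iterated around the exact maximizer. This is why no structure on $\cF$ is needed in \eqref{eq:intro}.

\section{Single-event Kelly in random-index form}

An event has finitely many outcomes $i$, with probabilities $p_i>0$ and state prices $\pi_i>0$. A unit stake on $i$ returns $1/\pi_i$ if the realized outcome $I$ equals $i$. Stakes and cash are nonnegative and sum to one. Throughout, every event has overround: $\sum_i\pi_i>1$. The edge ratios are $r_i:=p_i/\pi_i$, and $r_{\max}:=\max_ir_i$.

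For a bounded random variable $X\ge0$, write $\|X\|_\alpha:=\E[X^\alpha]^{1/\alpha}$ when $\alpha\ne0$ and $\|X\|_0:=\exp\E[\log X]$. Zero values are handled by adding $\delta$ and letting $\delta\downarrow0$. A bettor with relative risk aversion $1/\sigma$, where $\sigma>0$, maximizes the logarithmic certainty equivalent
\[
  \log\|W\|_q,\qquad q:=1-1/\sigma.
\]
The Kelly case is $\sigma=1$. For positive $F$ on a finite space,
\begin{equation}
  \|W\|_q\le\E[W/F]\,\|F\|_{\sigma-1},
  \label{eq:holder}
\end{equation}
with equality when $W$ is proportional to $F^\sigma$. This is H\"older's inequality applied to $W=(W/F)F$ if $\sigma>1$ and to $1/F=(W/F)(1/W)$ if $\sigma<1$. It is Jensen's inequality if $\sigma=1$.

For $\theta>0$ define
\[
  C(\theta):=\sum_i\pi_i\min(r_i,\theta),
  \qquad
  h(\theta):=\log\frac{\theta}{C(\theta)}.
\]
The function $C$ increases from $0$ to $1$ on $(0,r_{\max}]$. The function $h$ is continuous. It equals $h(0):=-\log\sum_i\pi_i<0$ up to $\min_ir_i$, and then increases strictly to infinity. For $t\ge0$, let $\theta_t$ solve $h(\theta_t)=t$, and put
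\[
  c(t):=C(\theta_t),\qquad c:=c(0)=\theta_0.
\]
Let $(\Theta,J)$ have the law
\begin{equation}
  \PP(\Theta\in d\theta,\ J=i)=\sigma C(\theta)^{\sigma-1}\pi_i\,\1_{\{0<\theta<r_i\}}\,d\theta,
  \label{eq:law}
\end{equation}
so that $\PP(\Theta\le\theta)=C(\theta)^\sigma$. We call $\xi:=h(\Theta)$ the \emph{index} and $J$ the \emph{selection}. They are auxiliary variables, independent of $I$. The index is bounded, and $\PP(\xi\le t)=c(t)^\sigma$ for $t\ge0$. From \eqref{eq:law},
\begin{equation}
  e^{(\sigma-1)h(\theta)}\,\PP(\Theta\in d\theta,\ J=i)=\pi_i\,\1_{\{0<\theta<r_i\}}\,d(\theta^\sigma).
  \label{eq:tilt}
\end{equation}
By Scheff\'e's lemma, the law \eqref{eq:law} is continuous in $\sigma$ in total variation. This justifies the limits $\sigma\to1$ taken below.

\begin{proposition}[Single-event index formula]
\label{prop:single}
Multiply all prices by $e^t$, where $t\ge0$. The optimal value is
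\begin{equation}
  v(t)=\log\bigl\|e^{(\xi-t)_+}\bigr\|_{\sigma-1}.
  \label{eq:v}
\end{equation}
It is attained by cash and stakes proportional to
\begin{equation}
  \PP(\xi\le t)
  \qquad\text{and}\qquad
  \E\bigl[e^{(\sigma-1)(\xi-t)}\1_{\{\xi>t,\ J=i\}}\bigr].
  \label{eq:single-stakes}
\end{equation}
\end{proposition}

\begin{proof}
Set $F^t(i):=e^{-t}\max(r_i,\theta_t)$. Then
\begin{equation}
  \frac{p_i}{F^t(i)}=e^t\min\Bigl(\pi_i,\frac{p_i}{\theta_t}\Bigr)\le e^t\pi_i,
  \qquad
  \E\Bigl[\frac1{F^t(I)}\Bigr]=\frac{e^tC(\theta_t)}{\theta_t}=1.
  \label{eq:dual}
\end{equation}
Every feasible wealth therefore has $\E[W/F^t]\le1$, and \eqref{eq:holder} gives $\|W\|_q\le\|F^t\|_{\sigma-1}$.

By \eqref{eq:tilt}, the amounts in \eqref{eq:single-stakes} are $e^{-\sigma t}\theta_t^\sigma$ and $e^{-(\sigma-1)t}\pi_i(r_i^\sigma-\theta_t^\sigma)_+$. At prices $e^t\pi_i$ they pay $F^t(i)^\sigma$ in state $i$. The inequality in \eqref{eq:dual} is an equality on every staked outcome, so their total cost is
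\[
  \E\bigl[e^{(\sigma-1)(\xi-t)_+}\bigr]=\E\bigl[F^t(I)^{\sigma-1}\bigr].
\]
After normalization they attain equality in \eqref{eq:holder}. Hence $v(t)=\log\|F^t\|_{\sigma-1}$. The last display gives \eqref{eq:v} for $\sigma\ne1$, and the case $\sigma=1$ follows in the limit.
\end{proof}

\begin{remark}
For $\sigma=1$ the cash is $c(t)$ and the stakes are $(p_i-\theta_t\pi_i)_+$. At $t=0$ this is the implicit-cash formula of \cite{LongSingle}. We call $1-c$ the \emph{Kelly exposure} of the event.
\end{remark}

The next inequality compares two ways of using an event. On its right side the bettor observes $\Theta$ and is paid a sure multiple determined by the index. On its left side the bettor averages over $\Theta$ and places the real bet.

\begin{proposition}[Replacement inequality]
\label{prop:replace}
Let $A$ and $B$ be bounded nonnegative functions on $(0,r_{\max})$, with $A$ nonincreasing and $B$ nondecreasing. Then
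\begin{equation}
  \Bigl\|\,\E[A(\Theta)]+\int_0^{r_I}B(\theta)\,d(\theta^\sigma)\Bigr\|_q
  \ \ge\
  \bigl\|A(\Theta)+e^{\sigma\xi}B(\Theta)\bigr\|_q.
  \label{eq:replace}
\end{equation}
\end{proposition}

\begin{proof}
By adding a constant and letting it decrease to zero, we may assume that $A$ and $B$ are bounded away from zero. Both sides are then continuous in $\sigma$, so we may also assume $\sigma\ne1$. Put
\[
  u(w):=\frac{w^q}{q},
  \qquad
  \Psi(y,w):=y\,u(w/y)=\frac{y^{1/\sigma}w^q}{q}.
\]
The function $u$ is increasing and concave. Thus $\Psi$ is concave and homogeneous of degree one on $(0,\infty)^2$, and every finite nonzero measure $\nu$ satisfies
\begin{equation}
  \int\Psi(y,w)\,d\nu\le\Psi\Bigl(\int y\,d\nu,\int w\,d\nu\Bigr).
  \label{eq:super}
\end{equation}
Let $H:=A+e^{\sigma h}B$ and $z:=A/H$. The hypotheses make $z$ nonincreasing. Write
\[
  a:=\E[A(\Theta)],\quad
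  \bar z:=\E[z(\Theta)],\quad
  g_i:=\int_0^{r_i}B\,d(\theta^\sigma),\quad
  z_i:=r_i^{-\sigma}\int_0^{r_i}z\,d(\theta^\sigma).
\]
We must show that $\sum_ip_iu(a+g_i)\ge\E[u(H(\Theta))]$.

Since $\sigma q=\sigma-1$, we have pointwise
\[
  u(H)=\Psi(z,A)+e^{(\sigma-1)h}\,\Psi(1-z,B).
\]
Take expectations, use \eqref{eq:tilt} in the second term, and apply \eqref{eq:super} to both terms:
\begin{align*}
  \E[u(H(\Theta))]
  &\le\Psi(\bar z,a)+\sum_i\pi_i\Psi\bigl(r_i^\sigma(1-z_i),g_i\bigr)\\
  &=\Psi(\bar z,a)+\sum_ip_i\Psi(1-z_i,g_i).
\end{align*}
Also by \eqref{eq:super}, $u(a+g_i)\ge\Psi(z_i,a)+\Psi(1-z_i,g_i)$. It therefore suffices to prove $\sum_ip_i\Psi(z_i,a)\ge\Psi(\bar z,a)$, that is,
\begin{equation}
  \frac1q\Bigl(\sum_ip_iz_i^{1/\sigma}-\bar z^{1/\sigma}\Bigr)\ge0.
  \label{eq:minkowski}
\end{equation}

Because $z$ is bounded, positive, and nonincreasing, there is a finite positive measure $\omega$ on $(0,r_{\max}]$ with $z(\theta)=\omega([\theta,r_{\max}])$ for almost every $\theta$. Set $f_i(\tau):=\pi_i\min(r_i,\tau)$, so that $\sum_if_i=C$. Fubini's theorem gives
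\[
  p_iz_i^{1/\sigma}=\Bigl(\int f_i^\sigma\,d\omega\Bigr)^{1/\sigma},
  \qquad
  \bar z^{1/\sigma}=\Bigl(\int\Bigl(\sum_if_i\Bigr)^\sigma d\omega\Bigr)^{1/\sigma}.
\]
If $\sigma>1$, then $q>0$ and \eqref{eq:minkowski} is Minkowski's inequality. If $\sigma<1$, then $q<0$ and \eqref{eq:minkowski} is the reverse Minkowski inequality for nonnegative functions.
\end{proof}

\section{Arbitrary menus and the index book}

Take $m$ independent events, and attach a subscript $j\in[m]:=\{1,\dots,m\}$ to the notation of Section~2. A \emph{menu} is a nonempty family $\cF$ of subsets of $[m]$, together with a bonus function $b:\cF\to\mathbb R$. A ticket $\gamma$ consists of a set $S_\gamma\in\cF$ and an outcome $\gamma_j$ for each $j\in S_\gamma$. We write $\gamma\preceq I$ when all its legs win, and set $\pi_\gamma:=\prod_{j\in S_\gamma}\pi_{j,\gamma_j}$. A \emph{book} is a probability vector $x$ on tickets. Its wealth and the value of the menu are
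\[
  W_x(I):=\sum_{\gamma\preceq I}\frac{x_\gamma e^{b(S_\gamma)}}{\pi_\gamma},
  \qquad
  V:=\max_x\log\|W_x\|_q.
\]
Multiplicative pricing is the case $b\equiv0$, in which the empty ticket is cash.

Draw the pairs $(\Theta_j,J_j)$ independently of each other and of $I$, and define
\[
  M:=\max_{S\in\cF}\Bigl\{b(S)+\sum_{j\in S}\xi_j\Bigr\},
  \qquad
  \Vlo:=\log\|e^M\|_{\sigma-1}.
\]
Let $\hat S$ be the first maximizer in some fixed ordering of $\cF$. Let $\hat\gamma$ be the ticket that selects $J_j$ for each $j\in\hat S$. The \emph{index book} is
\begin{equation}
  \hat x_\gamma:=\frac{\E\bigl[e^{(\sigma-1)M}\1_{\{\hat\gamma=\gamma\}}\bigr]}{\E\bigl[e^{(\sigma-1)M}\bigr]}.
  \label{eq:book}
\end{equation}
This is a deterministic allocation of the bankroll. For a Kelly bettor, $\hat x_\gamma=\PP(\hat\gamma=\gamma)$ and $\Vlo=\E[M]$.

\begin{theorem}[Index theorem]
\label{thm:main}
For independent events, every menu $(\cF,b)$, and every $\sigma>0$,
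\[
  V\ \ge\ \log\|W_{\hat x}\|_q\ \ge\ \Vlo.
\]
\end{theorem}

\begin{proof}
We replace indices by real bets one event at a time. Put
\[
  Y_j:=e^{(\sigma-1)\xi_j}\,\frac{\1_{\{J_j=I_j\}}}{\pi_{j,J_j}},
\]
and for $0\le k\le m$ define
\[
  H_k:=\E\Bigl[e^{\sigma b(\hat S)}\prod_{j\in\hat S,\ j\le k}Y_j\prod_{j\in\hat S,\ j>k}e^{\sigma\xi_j}\ \Big|\ I_1,\dots,I_k,\Theta_{k+1},\dots,\Theta_m\Bigr].
\]
The two ends of this sequence are
\begin{equation}
  H_0=e^{\sigma M},
  \qquad
  H_m=\E\bigl[e^{(\sigma-1)M}\bigr]\,W_{\hat x}(I).
  \label{eq:ends}
\end{equation}

Fix $k\ge1$, and condition on $I_1,\dots,I_{k-1}$ and $\Theta_{k+1},\dots,\Theta_m$. For $S\in\cF$ let
\[
  G(S):=e^{\sigma b(S)}\prod_{j\in S,\ j<k}Y_j\prod_{j\in S,\ j>k}e^{\sigma\xi_j},
\]
which involves no variable from event $k$. Set $\Theta_k=\theta$ and average over $(\Theta_j,J_j)_{j<k}$ to define
\[
  A(\theta):=\E\bigl[G(\hat S)\1_{\{k\notin\hat S\}}\bigr],
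  \qquad
  B(\theta):=\E\bigl[G(\hat S)\1_{\{k\in\hat S\}}\bigr].
\]
Both functions are bounded and nonnegative.

To check monotonicity, fix $(\Theta_j,J_j)_{j<k}$ as well. Let $S^0$ be the first maximizer among the admissible sets that omit $k$, and $S^1$ the first among those that contain $k$. Neither depends on $\theta$, and $\hat S$ is one of them. If one of the two classes is empty, $\hat S$ is constant. Otherwise, as $\theta$ increases, $\hat S$ can change only from $S^0$ to $S^1$, because $h_k$ is nondecreasing. The two integrands are thus $G(S^0)$ times a nonincreasing indicator and $G(S^1)$ times a nondecreasing indicator. Hence $A$ is nonincreasing and $B$ is nondecreasing.

By the definitions and \eqref{eq:tilt},
\[
  H_{k-1}=A(\Theta_k)+e^{\sigma\xi_k}B(\Theta_k),
  \qquad
  H_k=\E[A(\Theta_k)]+\int_0^{r_{k,I_k}}B(\theta)\,d(\theta^\sigma).
\]
Proposition~\ref{prop:replace} compares their conditional $q$-means. Taking the $q$-mean over the conditioned variables gives $\|H_k\|_q\ge\|H_{k-1}\|_q$. Therefore $\|H_m\|_q\ge\|H_0\|_q$. By \eqref{eq:ends}, this reads
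\[
  \|e^M\|_{\sigma-1}^{\sigma-1}\,\|W_{\hat x}\|_q\ \ge\ \|e^M\|_{\sigma-1}^{\sigma},
\]
which is the claim.
\end{proof}

\begin{remark}[Singles]
For a Kelly bettor limited to cash and singles, with $b\equiv0$, the index book holds cash $\prod_jc_j$. It backs exactly the outcomes with $r_{ji}>c_j$, and
\begin{equation}
  \hat x_{ji}=\pi_{ji}\int_{c_j}^{r_{ji}}\prod_{k\ne j}c_k\bigl(h_j(\theta)\bigr)\,d\theta,
  \qquad
  \Vlo=\int_0^\infty\Bigl(1-\prod_jc_j(t)\Bigr)dt.
  \label{eq:singles}
\end{equation}
Replacing the product in $\hat x_{ji}$ by one gives the isolated Kelly stake. The other events therefore shrink the stake through their cash curves alone.
\end{remark}

\section{Upper bounds and the full menu}

We compare $\Vlo$ with two upper bounds on $V$. The first is a standard duality estimate, of the form used by Meilijson and N\'adas \cite{MN} for longest paths.

\begin{proposition}[Dual bound]
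\label{prop:dual}
For every menu and every $\sigma>0$,
\[
  V\le\Vup:=\inf_{t\in[0,\infty)^m}\Bigl\{\max_{S\in\cF}\Bigl(b(S)+\sum_{j\in S}t_j\Bigr)+\sum_{j=1}^mv_j(t_j)\Bigr\}.
\]
\end{proposition}

\begin{proof}
Let $F:=\prod_jF_j^{t_j}(I_j)$. By independence and \eqref{eq:dual}, every book satisfies
\[
  \E[W_x/F]\le\sum_\gamma x_\gamma\exp\Bigl(b(S_\gamma)+\sum_{j\in S_\gamma}t_j\Bigr).
\]
Independence also gives $\log\|F\|_{\sigma-1}=\sum_jv_j(t_j)$. Now apply \eqref{eq:holder}.
\end{proof}

\begin{corollary}[The outer product]
If $\cF$ contains every subset of $[m]$ and $b\equiv0$, the index book is the outer product of the one-event optimizers, and
\[
  \Vlo=V=\Vpar:=\sum_{j=1}^mv_j(0).
\]
\end{corollary}

\begin{proof}
Almost surely $\hat S=\{j:\xi_j>0\}$ and $M=\sum_j(\xi_j)_+$. Thus \eqref{eq:book} factors into the strategies \eqref{eq:single-stakes} at $t=0$, and $\Vlo=\Vpar$. Proposition~\ref{prop:dual} with $t=0$ gives $V\le\Vpar$.
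\end{proof}

For $\sigma=1$ this recovers \cite[Theorem~3.1]{LongParlay}. Call a menu \emph{hereditary} if $b\equiv0$, every singleton belongs to $\cF$, and $\cF$ is closed under taking subsets. On a hereditary menu,
\begin{equation}
  M=\max_{S\in\cF}\sum_{j\in S}(\xi_j)_+.
  \label{eq:positive}
\end{equation}
The second upper bound has the same shape as $\Vlo$, with each index replaced by a log edge ratio.

\begin{proposition}[Edge bound]
\label{prop:edge}
Let $\sigma=1$. For every menu,
\begin{equation}
  V\le V^*:=\E\Bigl[\max_{S\in\cF}\Bigl\{b(S)+\sum_{j\in S}\log r_{j,I_j}\Bigr\}\Bigr].
  \label{eq:edge}
\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*)]
\item If admissible tickets have at most $k$ legs, then $\Vlo\ge V^*-k$.
\item If the menu is hereditary and every edge ratio above $1$ is at least $r_0>1$, then
\[
  \Vlo\ge\Bigl(1-\frac{1-1/r_0}{\log r_0}\Bigr)V^*.
\]
\end{enumerate}
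\end{proposition}

\begin{proof}
Let $p_\gamma:=\prod_{j\in S_\gamma}p_{j,\gamma_j}$ and $\widetilde W:=\sum_{\gamma\preceq I}x_\gamma/p_\gamma$, so that $\E[\widetilde W]=1$. Pointwise, $W_x$ is at most $\widetilde W$ times the exponential of the maximum in \eqref{eq:edge}. Jensen's inequality gives $\E[\log\widetilde W]\le0$, which proves \eqref{eq:edge}.

When $\sigma=1$, the selection $J_j$ has the law of $I_j$, and given $J_j$ the variable $\Theta_j$ is uniform on $(0,r_{j,J_j})$. Since $C_j\le1$,
\[
  \xi_j\ge\log\Theta_j=\log r_{j,J_j}-\eta_j,
\]
where the $\eta_j$ are standard exponentials independent of the selections. Let $S^*$ maximize $b(S)+\sum_{j\in S}\log r_{j,J_j}$, with ties resolved using the selections only. Evaluating the objective in $M$ at $S^*$ proves (i).

For (ii), choose $S^*$ so that $r_{j,J_j}>1$ for all $j\in S^*$, and use \eqref{eq:positive}. For $\lambda>0$ we have $\E[(\lambda-\eta_j)_+]=\lambda-1+e^{-\lambda}$. This function is convex and vanishes at zero, so its ratio to $\lambda$ is nondecreasing. Apply this with $\lambda=\log r_{j,J_j}\ge\log r_0$ and sum over $S^*$.
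\end{proof}

Under the hypothesis of (ii), the quantity $\E[M]$ thus determines the Kelly value up to a factor that depends on neither the menu nor the number of events.

\section{What does a restricted menu cost?}

In this section the menu is hereditary. For $\ell\in[0,1]^m$, let $\cB_\ell$ be the random set containing each $j$ independently with probability $\ell_j$. The \emph{correlation gap at $\ell$}, written $\kappa(\cF,\ell)$, is the largest $\kappa\le1$ such that
\begin{equation}
  \E\Bigl[\max_{S\in\cF,\ S\subseteq\cB_\ell}\ \sum_{j\in S}w_j\Bigr]\ \ge\ \kappa\sum_{j=1}^m\ell_jw_j
  \qquad\text{for all }w\in[0,\infty)^m.
  \label{eq:kappa}
\end{equation}
Let $\cP$ be the convex hull of the indicator vectors of the sets in $\cF$. The correlation gap of the menu is $\kappa(\cF):=\inf_{\ell\in\cP}\kappa(\cF,\ell)$, as in \cite{CVZ}. The reciprocal convention is used in \cite{ADSY,Yan}.

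We need \eqref{eq:kappa} for general weights and for risk-averse means. The case $\alpha=0$ below is standard; compare \cite[Lemma~4.1]{CCD}.

\begin{proposition}[Random weights]
\label{prop:weights}
Let $X_1,\dots,X_m$ be independent, bounded, and nonnegative, with $\PP(X_j>0)\le\ell_j$. Put $M_X:=\max_{S\in\cF}\sum_{j\in S}X_j$. For every $\alpha\le0$,
\[
  \log\|e^{M_X}\|_\alpha\ \ge\ \kappa(\cF,\ell)\sum_{j=1}^m\log\|e^{X_j}\|_\alpha.
\]
\end{proposition}

\begin{proof}
Using independent randomization for each $j$, enlarge $\{X_j>0\}$ to an event $\{j\in\cB_\ell\}$ of probability $\ell_j$. Then $\E[X_j\mid\cB_\ell]=w_j\1_{\{j\in\cB_\ell\}}$, where $\ell_jw_j=\E[X_j]$. Conditional Jensen and \eqref{eq:kappa} prove the case $\alpha=0$.

Now let $\Sigma:=\sum_jX_j$. For $\beta\ge0$, let $\E_\beta$ denote expectation under the law tilted by $e^{-\beta\Sigma}$. Under that law the $X_j$ remain independent and the probabilities of $\{X_j>0\}$ do not increase. Hence $\E_\beta[M_X]\ge\kappa(\cF,\ell)\E_\beta[\Sigma]$.

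Both $M_X$ and $\Sigma-M_X$ are nondecreasing in each $X_j$. By Harris's inequality \cite{Harris}, bounded nondecreasing functions of independent variables are nonnegatively correlated. Thus
\begin{align*}
  -\frac{d}{d\beta}\log\E[e^{-\beta M_X}]
  &=\frac{\E_\beta\bigl[M_Xe^{\beta(\Sigma-M_X)}\bigr]}{\E_\beta\bigl[e^{\beta(\Sigma-M_X)}\bigr]}
  \ \ge\ \E_\beta[M_X]\\
  &\ge\kappa(\cF,\ell)\,\E_\beta[\Sigma]
  =-\kappa(\cF,\ell)\,\frac{d}{d\beta}\log\E[e^{-\beta\Sigma}].
\end{align*}
For $\alpha<0$, integrate from $0$ to $-\alpha$ and divide by $-\alpha$.
\end{proof}

\begin{theorem}[Exact worst-case cost of a menu]
\label{thm:gap}
Let the menu be hereditary, let $0<\sigma\le1$, and put $\ell_j:=1-c_j^\sigma$, where $c_j$ is the isolated Kelly cash level. Then
\begin{equation}
  V\ \ge\ \Vlo\ \ge\ \kappa(\cF,\ell)\,\Vpar.
  \label{eq:gap}
\end{equation}
For $\sigma=1$ and every $\ell\in(0,1)^m$,
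\[
  \inf\frac{V}{\Vpar}=\kappa(\cF,\ell),
\]
where the infimum runs over all independent events with Kelly exposures $\ell$. Binary events suffice to approach it.
\end{theorem}

\begin{proof}
We have $\PP(\xi_j>0)=\ell_j$. Apply Proposition~\ref{prop:weights} with $X_j=(\xi_j)_+$ and $\alpha=\sigma-1$. By \eqref{eq:positive}, \eqref{eq:v}, and Theorem~\ref{thm:main}, this proves \eqref{eq:gap}.

For the converse, fix $w\in(0,\infty)^m$ and $\lambda>0$. Give event $j$ two outcomes, with
\[
  \pi_{j1}=e^{-\lambda w_j},\qquad\pi_{j2}=1,\qquad p_{j1}=\ell_j+(1-\ell_j)\pi_{j1}.
\]
Only outcome $1$ is active, and $c_j=(1-p_{j1})/(1-\pi_{j1})=1-\ell_j$. As $\lambda\to\infty$,
\[
  v_j(0)=p_{j1}\log r_{j1}+(1-p_{j1})\log c_j=\lambda\ell_jw_j+\OO(1).
\]
Also $\log r_{j1}\le\lambda w_j$, $\log r_{j2}<0$, and $p_{j1}\to\ell_j$. The edge bound \eqref{eq:edge} therefore gives
\[
  \limsup_{\lambda\to\infty}\frac{V}{\Vpar}
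  \le\frac{\E\bigl[\max_{S\in\cF,\ S\subseteq\cB_\ell}\sum_{j\in S}w_j\bigr]}{\sum_j\ell_jw_j}.
\]
By continuity, the infimum of the right side over strictly positive $w$ is $\kappa(\cF,\ell)$.
\end{proof}

\begin{corollary}[Singles and leg caps]
\label{cor:caps}
Let $\sigma=1$, and let $V_k$ be the value of the multiplicative menu of all tickets with at most $k\ge1$ legs. Suppose the Kelly exposures $\ell_j=1-c_j$ are positive, and put $L:=\sum_j\ell_j$. Then
\begin{equation}
  \frac{V_k}{\Vpar}\ \ge\ \frac{\E[\min(|\cB_\ell|,k)]}{L}\ \ge\ \frac{\E[\min(\mathrm{Poisson}(L),k)]}{L}.
  \label{eq:caps}
\end{equation}
The first bound is sharp for every $\ell$. In particular, the sharp bound for singles is
\[
  \Vsing\ \ge\ \frac{1-\prod_jc_j}{\sum_j(1-c_j)}\;\Vpar.
\]
\end{corollary}

\begin{proof}
The calculation of the gap is essentially that of \cite[Section~4.2]{Yan}. Order the weights so that $w_1\ge\dots\ge w_m$. Let $a_j$ be the probability that $\cB_\ell$ has fewer than $k$ elements smaller than $j$. The left side of \eqref{eq:kappa} is $\sum_j\ell_ja_jw_j$, and $a_j$ is nonincreasing. Chebyshev's sum inequality gives
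\[
  \sum_j\ell_ja_jw_j\ge\frac1L\Bigl(\sum_j\ell_ja_j\Bigr)\Bigl(\sum_j\ell_jw_j\Bigr),
\]
with equality for constant weights. Since $\sum_j\ell_ja_j=\E[\min(|\cB_\ell|,k)]$, the middle term of \eqref{eq:caps} is $\kappa(\cF,\ell)$. The last inequality holds because a Bernoulli variable precedes the Poisson variable of the same mean in convex order, and $\min(\cdot,k)$ is concave.
\end{proof}

The Poisson ratio decreases in $L$, since its numerator is concave in $L$ and vanishes at zero. At $L=1$ it equals $1-1/e$, $2-3/e$, and $3-11/(2e)$ for $k=1,2,3$. These are the percentages in the introduction.

When the exposures lie far outside $\cP$, the benchmark $\Vpar$ may be out of reach for every admissible book. The index book still competes with the restricted optimum.

\begin{theorem}[Approximation of the restricted optimum]
\label{thm:approx}
Let the menu be hereditary, let $0<\sigma\le1$, and let $R\ge1$ bound all edge ratios. Then
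\[
  \kappa(\cF)\,R^{(\sigma-1)/2}\,\Vup\ \le\ \Vlo\ \le\ \log\|W_{\hat x}\|_q\ \le\ V\ \le\ \Vup.
\]
For $\sigma=1$ the factor involving $R$ equals one, and the infimum of $V/\Vup$ over independent events with $\Vup>0$ is exactly $\kappa(\cF)$.
\end{theorem}

\begin{proof}
Only the first inequality and the last assertion remain to be proved. Put $X_j:=(\xi_j)_+\in[0,\log R]$. Since $\sigma\le1$, Jensen's inequality gives $v_j(t)\le\E[(X_j-t)_+]$. Hence
\[
  \Vup\le\min_{t\in[0,\log R]^m}\ \max_{y\in\cP}\ \sum_j\bigl(y_jt_j+\E[(X_j-t_j)_+]\bigr).
\]
The objective is continuous, convex in $t$, and affine in $y$. By the minimax theorem there is a $y\in\cP$ for which the sum is at least $\Vup$ for every $t$ in the box. Choose $\tau_j\in[0,\max_ir_{ji}]$ with $\PP(\Theta_j>\tau_j)=y_j$, and take $t_j=h_j(\tau_j)_+$. The $j$th summand is then the mean of $X_j':=X_j\1_{\{\Theta_j>\tau_j\}}$, so
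\[
  \Vup\le\sum_j\E[X_j'].
\]
On the other hand, $M\ge M_{X'}$ and $\PP(X_j'>0)\le y_j$. Proposition~\ref{prop:weights} gives
\[
  \Vlo\ge\kappa(\cF)\sum_j\log\|e^{X_j'}\|_{\sigma-1}.
\]
This proves the first inequality for $\sigma=1$. For $\beta:=1-\sigma>0$, use $-\log s\ge1-s$ and $1-e^{-s}\ge se^{-s/2}$ to obtain
\[
  \log\|e^{X_j'}\|_{-\beta}\ge\frac{\E[1-e^{-\beta X_j'}]}{\beta}\ge R^{-\beta/2}\,\E[X_j'].
\]

Finally, let $\sigma=1$ and suppose the exposure vector $\ell$ lies in $\cP$. For $t\ge0$ we have $v_j(t_j)\ge v_j(0)-\ell_jt_j$ and $\max_{S\in\cF}\sum_{j\in S}t_j\ge\sum_j\ell_jt_j$. Thus $\Vup=\Vpar$. The set $\cP\cap(0,1)^m$ is dense in $\cP$, and for fixed $w$ both the expectation and the sum in \eqref{eq:kappa} are continuous in $\ell$. The infimum defining $\kappa(\cF)$ may therefore be restricted to that set, and Theorem~\ref{thm:gap} completes the proof.
\end{proof}

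\begin{remark}[Known gaps]
The following bounds are in \cite[Section~4]{Yan}. If $\cF$ consists of the independent sets of a matroid, then $\kappa(\cF)\ge1-1/e$. This covers nested caps on the number of legs per league, per sport, and per ticket. A single cap of $k$ legs has $\kappa(\cF)\ge1-e^{-k}k^k/k!$. An intersection of $d$ matroids has $\kappa(\cF)\ge1/(d+1)$. By Theorem~\ref{thm:approx}, each is a guaranteed fraction of the optimal Kelly growth for the index book, at all exposures and edges.
\end{remark}

\section{Deleting legs from the outer product}

A bettor might instead start from the outer product and strike legs from each inadmissible ticket. The replacement method shows that any such repair, if based only on which events appear on the ticket, keeps at least a pro rata share of each event's growth. No monotonicity is required of the repair.

\begin{theorem}[Leg deletion]
\label{thm:delete}
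Let $\sigma=1$, let pricing be multiplicative, and suppose the Kelly exposures $\ell_j$ are positive. Draw a ticket from the Kelly outer product, so that its set of events is $\cB=\cB_\ell$. Keep only the legs in a subset $T\subseteq\cB$, chosen by any rule that depends on $\cB$ and on independent randomness. If $x$ is the law of the resulting ticket, then
\[
  \E[\log W_x]\ \ge\ \sum_{j=1}^m\PP(j\in T\mid j\in\cB)\,v_j(0).
\]
\end{theorem}

\begin{proof}
By concavity of the logarithm we may assume the rule is deterministic. Let $Z_j$ be the return per unit staked by the isolated Kelly strategy, so that $F_j^0(I_j)=c_j+\ell_jZ_j$. Put $w_j:=v_j(0)/\ell_j$.

Consider one event and drop the subscript. We claim that for constants $A_0,A_1,B\ge0$,
\begin{equation}
  \E\bigl[\log(cA_0+\ell A_1+\ell ZB)\bigr]\ge c\log A_0+\ell\log(A_1+e^wB).
  \label{eq:delete}
\end{equation}
By monotone convergence it suffices to treat positive constants. With $H:=A_1+e^wB$ and $z:=A_1/H$, the argument of the first logarithm is
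\[
  z\,(cA_0+\ell H)+(1-z)\,(cA_0+\ell Ze^{-w}H).
\]
It is enough to show that each bracket has expected logarithm at least $c\log A_0+\ell\log H$. For the first this is concavity. For the second, write $F=c+\ell Z$ and use concavity with weights $c/F$ and $\ell Z/F$:
\[
  \log(cA_0+\ell Ze^{-w}H)\ge\log F+\frac cF\log A_0+\frac{\ell Z}{F}(\log H-w).
\]
By \eqref{eq:dual} the weights have means $c$ and $\ell$, while $\E[\log F]=\ell w$. This proves \eqref{eq:delete}.

Now define
\[
  H_k:=\E\Bigl[\prod_{j\in T,\ j\le k}Z_j\prod_{j\in T,\ j>k}e^{w_j}\ \Big|\ I_1,\dots,I_k,\ \cB\cap\{k+1,\dots,m\}\Bigr].
\]
Condition on $I_1,\dots,I_{k-1}$ and $\cB\cap\{k+1,\dots,m\}$. Let $A_0$ be the value of $H_{k-1}$ when $k\notin\cB$. When $k\in\cB$, write its value as $A_1+e^{w_k}B$, separating the contributions of $\{k\notin T\}$ and $\{k\in T\}$. Then $H_k=c_kA_0+\ell_kA_1+\ell_kZ_kB$, and \eqref{eq:delete} gives $\E[\log H_k]\ge\E[\log H_{k-1}]$. The theorem follows because $H_m=W_x$ and $\log H_0=\sum_{j\in T}w_j$.
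\end{proof}

\begin{remark}
A rule with $T\in\cF$ and $\PP(j\in T\mid j\in\cB)\ge\rho$ for all $j$ is a $\rho$-balanced contention resolution scheme \cite{CVZ}. Every such scheme therefore converts the outer product into an admissible book with growth at least $\rho\Vpar$.
\end{remark}

\section{Binary checks}

Take two even-money bets that each win with probability $(1+\mu)/2$, where $0<\mu<1$, and allow a Kelly bettor only singles. The cash curves are $c_j(t)=(1-\mu)/(2-e^t)$ for $0\le t\le\log(1+\mu)$. By \eqref{eq:singles}, the index book stakes $\mu-\mu^2/2$ on each bet, and
\[
  \Vlo=\log(1+\mu)-\frac{(1-\mu)^2}{4}\log\frac{1+\mu}{1-\mu}-\frac{\mu(1-\mu)}2.
\]
Thorp's exact stake \cite{Thorp} is $\mu/(1+\mu^2)$, and Corollary~\ref{cor:caps} guarantees the fraction $1-\mu/2$. At $\mu=0.2$ the growth rates are as follows.
\[
\begin{array}{ccccc}
  (1-\mu/2)\Vpar & \Vlo & \E[\log W_{\hat x}] & \Vsing & \Vpar\\ \hline
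  0.0362 & 0.0374 & 0.0393 & 0.0395 & 0.0403
\end{array}
\]
As $\mu\to0$ we have $\Vpar-\Vlo=\mu^3/3+\OO(\mu^4)$. The quartic estimate of \cite{LongParlay} is therefore the sharper one in its own regime.

The extremal events in Theorem~\ref{thm:gap} are offered at very long odds. Heavy favorites lie at the other extreme.

\begin{proposition}[Heavy favorites]
\label{prop:favorites}
Let $\sigma=1$, let the menu be hereditary, and fix $\ell\in\cP\cap(0,1)^m$. Put $c_j:=1-\ell_j$, and give event $j$ two outcomes with $\pi_{j1}=1-\delta$, $\pi_{j2}=1$, and $p_{j1}=1-\delta c_j$. The Kelly exposures are then $\ell$, and $V/\Vpar\to1$ as $\delta\downarrow0$.
\end{proposition}

\begin{proof}
The cash level is $(1-p_{j1})/(1-\pi_{j1})=c_j$, and
\[
  \Vpar=\delta\sum_j(\ell_j+c_j\log c_j)+\OO(\delta^2),
\]
with a positive leading coefficient. Fix $\eta\in(0,1)$. There is a distribution on $\cF$ with marginals $y:=(1-\eta)\ell$ and mass at least $\eta$ on the empty set. Use it as a book on the favorites. Its log wealth is bounded as $\delta\downarrow0$.

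With probability $1-\OO(\delta)$ every favorite wins, and $\log W=\delta\sum_jy_j+\OO(\delta^2)$. With probability $\delta c_j+\OO(\delta^2)$ only favorite $j$ loses, and $\log W=\log(1-y_j)+\OO(\delta)$. The remaining states have probability $\OO(\delta^2)$. Hence
\[
  V\ge\delta\sum_j\bigl(y_j+c_j\log(1-y_j)\bigr)+\OO(\delta^2).
\]
Divide by $\Vpar$, let $\delta\downarrow0$, and then let $\eta\downarrow0$.
\end{proof}

\begin{remark}[No absolute constant]
Some condition on the menu or on the edges is needed for $\Vlo$ to be comparable with $V$. Take $N\ge2$ leagues of $n$ events each, allow parlays only within a league, and use the favorites above with $\ell_j=1/N$. Then $\ell\in\cP$, so $V\sim Nn\,v_1(0)$ as $\delta\downarrow0$. Bounding the largest centered league total by the root of the sum of their squares gives
\[
  \Vlo\le n\,v_1(0)+\sqrt{Nn}\,\log r_{11}.
\]
The ratio $\log r_{11}/v_1(0)$ converges to a constant depending only on $N$. Thus $\Vlo/V\le2/N$ when $n$ is large and $\delta$ is then taken small.
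\end{remark}

\section{Conclusion}

The outer product is one case of a construction that applies to every menu of sets of independent events. The Kelly cash level, viewed as a function of price, is the distribution function of an index. Allocating the bankroll by the largest total index earns at least the expected maximum, and the same holds for each CRRA bettor with the corresponding power mean.

On hereditary menus this settles the worst-case cost of a restriction for a Kelly bettor: it is the correlation gap at the one-event exposures. We have proved sharpness only for logarithmic utility. The index book need not be exactly optimal on a restricted menu, and rules that distinguish between outcomes of the same event lie outside the model treated here.

\end{document}
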